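\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Symplectic splitting methods for low-energy solutions of the Schr\"odinger equation: square-root cost and bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the time dependent Schr\"odinger equation has been discretized in space, one has to compute $\e^{-itH}u_0$ for a real symmetric matrix $H$ with spectrum in an interval $[0,\rho]$. Symplectic splitting methods do this by updating the real and imaginary parts of the solution in turn. The schemes in use need a number of matrix-vector products proportional to $t\rho$, however smooth $u_0$ may be, and their coefficients come from ill-conditioned equations.

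We prove that if accuracy $\eps\le 1/2$ is required only for energies up to $\omega\le\rho/2$, then
$(1+\eta)\,t\sqrt{\omega(\rho-\omega)}+C\sqrt{\rho/\omega}\,\log^s(1/\eps)$
real products suffice. Here $\eta>0$ and $s>1$ are arbitrary, and $C$ depends only on them. The methods are splitting schemes applied to a Chebyshev polynomial of $H$. They preserve the norm up to a relative error $\eps$ on the whole spectrum, and their coefficients and stage values are bounded independently of $t,\rho,\omega,\eps$. As $t\omega\to\infty$, the term $t\sqrt{\omega(\rho-\omega)}$ is optimal among polynomial propagators that are uniformly bounded on $[0,\rho]$. For $\omega>\rho/2$ the same statements hold with $t\rho/2$ in its place. With an extra factor $C\log^s(1/\eps)$ in the cost per unit time, we also obtain time stepping schemes that are stable for all times and whose stability interval is quadratic in the number of products.
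\end{abstract}

\section{Introduction}

The simulation of a quantum system usually starts from the equation
\begin{equation}\label{schr}
 i\,\partial_t\psi=-\nabla^2\psi+V(x)\psi
\end{equation}
and replaces it by a linear system $i\dot u=Hu$, where $H$ is a large real symmetric matrix. After adding a constant to the potential, the spectrum of $H$ lies in a known interval $[0,\rho]$. With $N$ grid points per direction $\rho$ grows like $N^2$. The work of the usual explicit propagators, such as the Chebyshev method \cite{tk,lubich}, is proportional to $t\rho$.

Symplectic splitting methods \cite{gm,mg,bcm08} are an attractive alternative. They use only products of $H$ with real vectors and need little storage. Blanes, Casas and Murua \cite{bcm11} bounded their error in terms of the regularity of the initial state, measured by $\|H^ku_0\|$, and posed the problem of designing the best method for a given regularity. The same authors later built schemes with up to 60 stages, which were between 1.4 and 2 times faster than the Chebyshev method in their tests \cite{bcm15}.

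Two limitations remain in this theory. First, regularity improves the error but does not remove the stability restriction. A consistent method with $m$ stages has a stability threshold of at most $2m$ \cite{cs}, so the cost stays proportional to $N^2$ even for very smooth data. Second, the coefficients are obtained from ill-conditioned algebraic problems, and \cite{bcm15} reports serious difficulties in increasing $m$ further. The methods tabulated in \cite{bcm11} happen to have moderate coefficients. We know of no theorem guaranteeing this, or bounding the intermediate stages, for efficient methods with large $m$.

This paper addresses both points. Suppose that accuracy $\eps$ is wanted for the energies in $[0,\omega]$, and let
\begin{equation}\label{v}
 v=\max_{0\le E\le\omega}\sqrt{E(\rho-E)}=
 \begin{cases}\sqrt{\omega(\rho-\omega)},&\omega\le\rho/2,\\ \rho/2,&\omega\ge\rho/2.\end{cases}
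\end{equation}
For every $\eta>0$ and $s>1$ we construct symplectic methods that use at most
\[
 (1+\eta)\,tv+C(\eta,s)\sqrt{\rho/\omega}\,\log^s(1/\eps)
\]
real products and are nearly unitary on the whole spectrum (Theorem~\ref{th:main}). Their coefficients and stage values are bounded by a constant that depends only on $\eta$ and $s$. For fixed $t$, $\omega$ and $\eps$ the cost is thus $\cO(N)$ instead of $\cO(N^2)$. For large $t\omega$, no uniformly bounded polynomial propagator improves on the term $tv$ (Theorem~\ref{th:lower}). When $\rho/\omega$ is large, the splitting scheme is applied to a Chebyshev polynomial of $H$. For a fixed ratio it can be applied to the shifted matrix $H$ itself, with $C$ depending on the ratio.

The gain available at the edge of the spectrum has been used before. It underlies the stabilized Runge--Kutta methods for parabolic problems, where internal stability is a classical concern \cite{hs}. For Schr\"odinger equations, related ideas appear in the low order schemes of Du Fort--Frankel type \cite{wu} and in the real wave packet method \cite{gbk}, which propagates with a modified dispersion relation. The closest results we know are in quantum computing. Following \cite{lc}, Zlokapa and Somma \cite{zs} simulate low-energy states with, in our notation, $\cO(t\sqrt{\rho\omega}+\sqrt{\rho/\omega}\log(1/\eps))$ oracle calls, and prove lower bounds. These orders of magnitude are therefore not new for general bounded polynomials, and their power of the logarithm is slightly better than ours. Our contribution is to reach the sharp leading constant, for complex data and real products, by symplectic shears with uniformly bounded coefficients and stages.

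The paper is organized as follows. Section~\ref{sec2} describes the methods. Section~\ref{sec3} states a general approximation theorem for products of shears, derives the cost estimate from it, and proves the lower bound. Section~\ref{sec4} contains the construction. Section~\ref{sec5} gives time stepping schemes that are stable for all times, and compares costs for regular data. Section~\ref{sec6} collects some conclusions.

\section{Space and time discretization}\label{sec2}

All we use from the space discretization is that $H$ is real symmetric with spectrum in $[0,\rho]$. Norms are Euclidean. As in \cite{bcm11} we put $\|u\|_k=\|H^ku\|$ for $k\ge0$. If $P_\omega$ is the spectral projector of $H$ onto $(\omega,\rho]$, then
\begin{equation}\label{tail}
 \|P_\omega u\|\le\omega^{-k}\|u\|_k .
\end{equation}
With $u=q+ip$, the operator $\e^{-itH}$ acts on $(q,p)$ as $O(tH)$, where
\[
 O(y)=\e^{yJ}=\begin{pmatrix}\cos y&\sin y\\-\sin y&\cos y\end{pmatrix},\qquad
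 J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]

A \emph{scheme} with $m$ stages is a product of shears with real coefficients,
\begin{equation}\label{scheme}
 K(x)=B(b_m)A(a_m)\cdots B(b_1)A(a_1),\quad
 A(a)=\begin{pmatrix}1&ax\\0&1\end{pmatrix},\
 B(b)=\begin{pmatrix}1&0\\-bx&1\end{pmatrix}.
\end{equation}
Applying it with a real symmetric matrix $G$ means performing the symplectic updates
\[
 q\leftarrow q+a_jGp,\qquad p\leftarrow p-b_jGq,\qquad j=1,\dots,m.
\]
The time step is absorbed in the coefficients. We will take
\begin{equation}\label{G}
 G=-\ell^{-1}\,T_M(I-2H/\rho),\qquad \ell>1,
\end{equation}
where $T_M$ is the Chebyshev polynomial of degree $M\ge1$. By the three-term recurrence, a product with $G$ costs $M$ products with $H$. For $M=1$, (\ref{G}) is a multiple of the usual shift to the midpoint of the spectrum. As with that shift, the result is multiplied at the end by a scalar $\e^{-i\varphi}$.

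A \emph{method} consists of a scheme and the numbers $M,\ell,\varphi$. Its \emph{cost} is $2mM$, the number of products of $H$ with real vectors. After diagonalizing $G$, its analysis reduces to that of the $2\times2$ matrix $K(x)$ for $|x|\le1/\ell$.

\section{Analysis of the cost of symplectic splitting methods}\label{sec3}

\subsection{Theoretical analysis}

If $K$ is stable on $[-1,1]$, its stability polynomial $p=\frac12\tr K=\cos\Phi$ is bounded by one there and has degree at most $2m$. The Bernstein--Szeg\H{o} inequality then gives $\sqrt{1-x^2}\,|\Phi'(x)|\le 2m$. This suggests that a rotation $O(\theta\phi(x))$ requires about $\kappa(\phi)\theta$ shears, where
\[
 \kappa(\phi)=\max_{|x|\le1}\sqrt{1-x^2}\,|\phi'(x)|.
\]
We will see that for smooth, odd, monotone phases this number is asymptotically enough, even if the coefficients must stay bounded.

A \emph{partial product} of (\ref{scheme}) is the product of its $j$ rightmost shears, for some $j$. We call a scheme \emph{$C$-bounded} if its coefficients have modulus at most $C$ and its partial products have norm at most $C(1-x^2)^{-1/2}$ for $|x|<1$. The following rule will be used repeatedly. If $K^{(1)},\dots,K^{(r)}$ are $C$-bounded and all the products $K^{(i)}\cdots K^{(1)}$ have norm at most $C'\ge1$ on $[-1,1]$, then their concatenation is $CC'$-bounded.

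Fix $0<\gamma<1$. For $0\le\Delta\le2$, let $\cA_\Delta$ be the space of real functions $f=\sum_{k\ge0}f_kT_k$ on $[-1,1]$ with
\[
 |f|_\Delta=\sum_{k\ge0}|f_k|\,\e^{\Delta k^\gamma}<\infty .
\]
It is a Banach algebra, because $2T_jT_k=T_{j+k}+T_{|j-k|}$ and $k^\gamma$ is subadditive. It contains every real function that is analytic near $[-1,1]$.

\begin{theorem}\label{th:phase}
Let $s>1/\gamma$ and $\eta>0$. Let $\mathcal F$ be a relatively compact subset of $\cA_2$, made of even functions $f$ for which $\phi(x)=xf(x)$ is nondecreasing on $[-1,1]$. There is a constant $C$ such that, for all $f\in\mathcal F$, $\theta>0$ and $0<\eps\le1/2$, some $C$-bounded scheme satisfies
\[
 \max_{|x|\le1}\|K(x)-O(\theta\phi(x))\|\le\eps,\qquad
 2m\le(\kappa(\phi)+\eta)\,\theta+C\log^s(1/\eps).
\]
\end{theorem}

The proof occupies Section~\ref{sec4}.

\subsection{Error and cost estimates}

We use the following standard facts on Gevrey functions \cite{rodino}. A function is of order $s_0>1$ if its $j$th derivative is bounded by $C^{j+1}(j!)^{s_0}$. The class contains cutoff functions. It is stable, with uniform bounds, under products and under analytic changes of variable. Its periodic members have Fourier coefficients $\cO(\exp(-ck^{1/s_0}))$.

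\begin{theorem}\label{th:main}
Let $\eta>0$ and $s>1$. There is $C=C(\eta,s)$ such that, for all $0<\omega\le\rho$, $t>0$ and $0<\eps\le1/2$, some method has the following properties.
\begin{itemize}
\item[(a)] Its cost is at most $(1+\eta)\,tv+C\sqrt{\rho/\omega}\,\log^s(1/\eps)$, with $v$ given by (\ref{v}).
\item[(b)] For every real symmetric $H$ with spectrum in $[0,\rho]$, every $u_0$ and every $k\ge0$, its output $u_1$ satisfies
\[
 \|u_1-\e^{-itH}u_0\|\le\eps\|u_0\|+2\|P_\omega u_0\|,\qquad
 \big|\|u_1\|_k-\|u_0\|_k\big|\le\eps\|u_0\|_k .
\]
\item[(c)] Its coefficients have modulus at most $C$, and the partial products of $K(G)$ have norm at most $C$.
\end{itemize}
If $C$ is allowed to depend on $\rho/\omega$, one can take $M=1$.
\end{theorem}

\begin{proof}
Write the energies as $E=\rho\sin^2(\vartheta/2)$ with $0\le\vartheta\le\pi$. Let $\vartheta_\omega$ correspond to $E=\omega$ and put $\vartheta_*=\min(\vartheta_\omega,\pi/2)$, so that $v=\frac\rho2\sin\vartheta_*$. We choose
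\[
 M=\max(1,\lfloor1/\vartheta_\omega\rfloor),\qquad \alpha=M\vartheta_\omega,\qquad \theta=\frac{t\rho}{2M^2}.
\]
Then $\alpha\ge1/2$, and $\alpha\le1$ unless $M=1$. Moreover
\begin{equation}\label{Mbounds}
 \frac1{2\pi}\sqrt{\rho/\omega}\le M\le\sqrt{\rho/\omega}.
\end{equation}

Define $F_M(\cos\beta)=M\sin(\beta/M)/\sin\beta$, so that $F_1=1$. These expressions are even in $\beta$. Hence the $F_M$ extend analytically to a fixed complex neighborhood of $[0,2]$, where they are uniformly bounded. On $[0,2]$ they are also bounded below by a positive constant.

Take $\gamma\in(1/s,1)$ and $s_0\in(1,1/\gamma)$. Let $\chi_0:\mathbb R\to[0,1]$ be of Gevrey order $s_0$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $0<\zeta<1/2$ and $\ell=1+\zeta$. If $\cos\alpha\le\zeta$, which forces $M=1$, put $\chi\equiv1$. Otherwise put $\chi(z)=\chi_0((|z|-\cos\alpha)/\zeta)$. The phase we need is
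\begin{equation}\label{phi}
 \phi(x)=\int_0^{\ell x}\chi(z)F_M(|z|)\,dz .
\end{equation}
It is odd and nondecreasing. For fixed $\zeta$, the functions $f(x)=\phi(x)/x=\int_0^1\phi'(yx)\,dy$ are of Gevrey order $s_0$, uniformly in $M$ and $\alpha$. Their Chebyshev coefficients are $\cO(\exp(-ck^{1/s_0}))$ with $1/s_0>\gamma$, so they form a relatively compact subset of $\cA_2$.

The function $\sin\beta\,F_M(\cos\beta)=M\sin(\beta/M)$ is increasing and 1-Lipschitz on $[0,\pi/2]$. Therefore, for an absolute constant $C'$,
\[
 \kappa(\phi)=\max_{|z|\le\ell}\sqrt{\ell^2-z^2}\,\chi(z)F_M(|z|)\le\kappa_*+C'\sqrt\zeta,\qquad
 \kappa_*=M\sin\vartheta_*\ge\sin\tfrac12 .
\]
We fix $\zeta$ small in terms of $\eta$ and apply Theorem~\ref{th:phase} with a correspondingly small excess. This gives a scheme with $2m\le(1+\eta)\kappa_*\theta+C\log^s(1/\eps)$. Since $M\kappa_*\theta=tv$, (a) follows from (\ref{Mbounds}).

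The energy $E$ corresponds to the eigenvalue $z/\ell$ of $G$, where $z=-\cos M\vartheta$. For $E\le\omega$ we have $\chi(z)=1$ and
\[
 \frac{d}{dE}\,\theta\phi(z/\ell)=\theta\,\frac{M\sin\vartheta}{\sin M\vartheta}\cdot\frac{2M\sin M\vartheta}{\rho\sin\vartheta}=t .
\]
Thus $\theta\phi(z/\ell)=tE-\varphi$ on $[0,\omega]$, with $\varphi=\theta\phi(1/\ell)$. On every eigenspace of $H$ the method is within $\eps$ of a rotation, and this rotation is the exact one when $E\le\omega$. This proves (b). Part (c) holds because $(1-x^2)^{-1/2}$ is bounded for $|x|\le1/\ell$.

For the last assertion, repeat the argument with $M=1$. Now $\kappa_*=\sin\vartheta_*>0$ depends on $\rho/\omega$, and $\zeta$ and the excess are chosen accordingly.
\end{proof}

We turn to optimality. Consider any algorithm that starts from $q_0$ and $p_0$, forms linear combinations with prescribed real coefficients, and uses $n$ products with $H$. It computes $K(H)(q_0,p_0)^T$ for a real $2\times2$ polynomial matrix $K$ of degree at most $n$.

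\begin{theorem}\label{th:lower}
Let $0<\eta<1$ and $\Gamma\ge1$. There is $C=C(\eta,\Gamma)$ with the following property. Let $0<\omega\le\rho$ and $t\omega\ge C$. If a real $2\times2$ polynomial matrix $K$ of degree $n$ satisfies $\|K(E)\|\le\Gamma$ on $[0,\rho]$ and $\|K(E)-O(tE)\|\le1/2$ on $[0,\omega]$, then $n\ge(1-\eta)\,tv$.
\end{theorem}

\begin{proof}
With $E=E(\vartheta)$ as above, $g(\vartheta)=K_{11}(E)+iK_{21}(E)$ is a trigonometric polynomial of degree at most $n$. It is bounded by $\Gamma$, and is within $1/2$ of $\e^{-itE}$ on $[0,\vartheta_*]$. Put
\[
 \vartheta_0=(1-\eta/2)\vartheta_*,\qquad \nu=tE'(\vartheta_0)\ge(1-\eta/2)\,tv,\qquad b=\eta tv/2 .
\]
Let $w\ge0$ be a Schwartz function of integral one whose Fourier transform vanishes outside $(-1,1)$. If $n<(1-\eta)tv$, then $\nu-n\ge b$, and so
\begin{equation}\label{zero}
 \int_{\mathbb R}\e^{itE(\vartheta_0)+i\nu y/b}\,g(\vartheta_0+y/b)\,w(y)\,dy=0 .
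\end{equation}
Choose $Y$ with $(\Gamma+1)\int_{|y|>Y}w\le1/8$. From $v^2\ge\omega\rho/4$ we get
\[
 b\vartheta_*\ge\eta\,t\omega/4,\qquad t\rho/b^2\le16/(\eta^2t\omega).
\]
Suppose that $t\omega$ is large and $|y|\le Y$. The first bound puts $\vartheta_0+y/b$ in $[0,\vartheta_*]$. The second, with Taylor's formula, gives $|tE(\vartheta_0+y/b)-tE(\vartheta_0)-\nu y/b|\le1/8$. The integral (\ref{zero}) is then within $3/4$ of one, a contradiction.
\end{proof}

We add three comments on these estimates.
\begin{enumerate}
\item Since $\sqrt{\rho/\omega}\le2v/\omega$, Theorems~\ref{th:main} and \ref{th:lower} match, up to factors $1\pm\eta$, whenever $\log^s(1/\eps)=o(t\omega)$. There is no conflict with the bound $2m$ for the stability threshold. That bound assumes consistency at $x=0$, whereas for small $\omega/\rho$ our schemes follow the exact flow only near an end of the spectrum.
\item Take $\omega=\rho$, so that $M=1$. For every scaled time step $\theta'=t\rho/(2m)<2$ and all large $m$, we get $m$-stage methods of exactly the type considered in \cite{bcm11}, with error $\exp(-cm^{1/s})$. In the normalization used there, the sum $\sum_j(|a_j|+|b_j|)$ stays bounded as $m\to\infty$.
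\item A real $2\times2$ matrix of determinant one has the same norm as its inverse. So (c) also bounds the propagator from any stage to the output. Perturbing every stage by at most $\delta\|u_0\|$ changes the result by at most $Cm\delta\|u_0\|$.
\end{enumerate}

\section{On the construction of methods with bounded coefficients}\label{sec4}

To prove Theorem~\ref{th:phase} we avoid factorizing a polynomial matrix of growing degree. Almost all the stages are repetitions of one fixed stable kernel, which produces the required phase up to a small relative error. The missing phase is supplied by a less efficient construction, whose cost is proportional to the size of that phase. We describe the latter first. In Subsections~\ref{ss41} and \ref{ss42}, $s>1/\gamma$ is arbitrary and the constants depend only on $\gamma$ and $s$.

Both parts use the normal form of \cite{bcm11}, which we write as follows. Let $\Sigma$ be symmetric and positive definite, with $\det\Sigma=1$. Its Cholesky factor
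\[
 Q=\Sigma_{11}^{-1/2}\begin{pmatrix}\Sigma_{11}&0\\ \Sigma_{12}&1\end{pmatrix}
\]
satisfies $QJQ^{-1}=QQ^TJ=\Sigma J$. Hence
\begin{equation}\label{normal}
 \e^{\Phi\Sigma J}=\cos\Phi\,I+\sin\Phi\,\Sigma J=Q\,O(\Phi)\,Q^{-1}.
\end{equation}
In our applications the left-hand side is a scheme $K(x)$, the diagonal entries of $\Sigma$ are even, and $\Sigma_{12}$ is odd. Then $D=Q(0)$ is diagonal, and $D^{-1}KD$ is the same scheme with rescaled coefficients. Replacing $K$ by $D^{-1}KD$ and $Q$ by $D^{-1}Q$, we obtain $Q(0)=I$. We call this \emph{normalizing} the scheme.

\subsection{Matrices close to the identity}\label{ss41}

Let $\cM_\Delta$ be the space of matrices $X=xF(x)$, where $F$ has entries in $\cA_\Delta$ that are odd on the diagonal and even off it. Put
\[
 [X]_\Delta=\e^2\sum_{i,j}|F_{ij}|_\Delta .
\]
This norm is submultiplicative because $|x|_\Delta\le\e^2$, and it dominates the uniform norm. Every scheme belongs to $I+\cM_\Delta$. The traceless elements of $\cM_\Delta$ are the matrices $x\Sigma J$ with $\Sigma$ symmetric, $\Sigma_{11}$ and $\Sigma_{22}$ even, and $\Sigma_{12}$ odd.

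\begin{proposition}\label{p:linear}
There is a constant $C$ with the following property. Let $Z=x\Sigma J\in\cM_\Delta$ be traceless, with $\Sigma$ a polynomial of degree at most $d\ge1$, and assume that $\nu=Cd^3[Z]_\Delta\le1$. Then some $C$-bounded scheme with at most $Cd$ stages satisfies $[K-I-Z]_\Delta\le\nu^2$.
\end{proposition}

\begin{proof}
Let $W_\pm=A(\pm2)J^{-1}$, and let $U_k(\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$ for $k\in\mathbb Z$. The entries of $W_\pm^k$ are, up to sign, polynomials $U_j$, so $\|W_\pm^k\|\le2(1-x^2)^{-1/2}$. Its first column is $(U_k(\pm x),U_{k-1}(\pm x))^T$. Consequently
\[
 W_\pm^kA(a)W_\pm^{-k}=I+a\,xS_k^\pm J,\qquad
 S_k^\pm=\begin{pmatrix}U_k^2&\pm U_kU_{k-1}\\ \pm U_kU_{k-1}&U_{k-1}^2\end{pmatrix}.
\]
We have $S_0^\pm=\mathrm{diag}(1,0)$ and $S_{-1}^\pm=\mathrm{diag}(0,1)$. For $k\ge1$,
\[
 S_k^\pm-S_{k-1}^\pm=\begin{pmatrix}U_{2k}&\pm U_{2k-1}\\ \pm U_{2k-1}&U_{2k-2}\end{pmatrix},
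\]
and $S_{-k-1}^\pm-S_{-k}^\pm$ is the same matrix with its diagonal entries exchanged. Subtracting the two signs isolates the off-diagonal entry. Adding them and using induction on $k$ isolates each diagonal entry.

Recall that $T_0=U_0$ and $2T_j=U_j-U_{j-2}$ for $j\ge1$. A term $T_j$ in any of the three positions of $\Sigma$ is therefore a combination of matrices $S_k^\pm$ of degree at most $j+1$, with coefficients of total modulus $\cO(j+1)$. The entries of those matrices have norm $\cO((j+1)^2\e^{\Delta j^\gamma})$. Summing over $j$ gives, if $C$ is large enough,
\[
 Z=\sum_{\pm}\sum_{|k|\le d+1}a_k^\pm\,xS_k^\pm J,\qquad
 \sum_\pm\sum_k|a_k^\pm|\,[xS_k^\pm J]_\Delta\le\nu .
\]
In particular $|a_k^\pm|\le1$.

Let $K=K_+K_-$, where, omitting the signs on the right,
\[
 K_\pm=\prod_{k=-d-1}^{d+1}W^kA(a_k)W^{-k}
 =W^{-d-1}A(a_{-d-1})\,W\cdots W\,A(a_{d+1})\,W^{-d-1}.
\]
The first form gives $[K-I-Z]_\Delta\le\e^\nu-1-\nu\le\nu^2$. In the second form the total power of $J$ is zero, and conjugation by $J$ exchanges $A(a)$ and $B(a)$. So $K$ is a product of $\cO(d)$ shears with coefficients of modulus at most 2. Inserting zero coefficients puts it in the form (\ref{scheme}).

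Up to a power of $J$ and one shear, each partial product is a power of $W_\pm$ times a product of some of the factors $I+a_k^\pm xS_k^\pm J$. The latter product has norm at most $\e^\nu$. The scheme is thus $C$-bounded.
\end{proof}

We now iterate this correction. The argument is a Newton iteration with truncation in the manner of Moser \cite{moser}, and plays the role of the Solovay--Kitaev algorithm \cite{dn}.

\begin{proposition}\label{p:newton}
There are constants $C_1$ and $C$ with the following property. Let $0\le\Delta'<\Delta\le2$ with $\sigma=\Delta-\Delta'\le1$. Let $R\in I+\cM_\Delta$ satisfy $\det R=1$ and $[R-I]_\Delta\le\sigma^{24/\gamma}/C_1$. Then for every $0<\eps\le1/2$ there is a $C$-bounded scheme with $[K-R]_{\Delta'}\le\eps$ and at most $C\sigma^{-1/\gamma}\log^s(1/\eps)$ stages.
\end{proposition}

\begin{proof}
For $j\ge0$ put $\Delta_j=\Delta'+\sigma/(j+1)$ and
\[
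 \eps_j=(\sigma^{24/\gamma}/C_1)^{(3/2)^j},\qquad
 d_j=\Big\lceil\big(\sigma^{-1}(j+2)^2\log(1/\eps_j)\big)^{1/\gamma}\Big\rceil .
\]
For $C_1\ge\e$ we have $j+2\le2\log(1/\eps_j)$. It follows that
\begin{equation}\label{small}
 d_j^6\,\eps_j^{1/2}\le C\sigma^{-6/\gamma}\eps_j^{1/4}\le C\,C_1^{-1/4},
\end{equation}
with $C$ independent of $C_1$.

Let $R_0=R$, and suppose that $\det R_j=1$ and $[R_j-I]_{\Delta_j}\le\eps_j$. Then $\log R_j=x\Sigma J$ is traceless and has norm at most $2\eps_j$. Truncate the Chebyshev series of $\Sigma$ at degree $d_j$, and call $Z_j$ the resulting element. By the choice of $d_j$,
\[
 [\log R_j-Z_j]_{\Delta_{j+1}}\le2\eps_j\,\e^{-(\Delta_j-\Delta_{j+1})d_j^\gamma}\le2\eps_j^2 .
\]
If $C_1$ is large, (\ref{small}) lets us apply Proposition~\ref{p:linear} to $Z_j$, obtaining a scheme $K_j$. It also shows that $R_{j+1}=R_jK_j^{-1}$ satisfies
\[
 [R_{j+1}-I]_{\Delta_{j+1}}\le Cd_j^6\eps_j^2\le\eps_j^{3/2}=\eps_{j+1}.
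\]

The products $K_{j-1}\cdots K_0=R_j^{-1}R$ are uniformly bounded and lie within $4\eps_j$ of $R$ in the norm $[\,\cdot\,]_{\Delta'}$. We stop at the first $j$ with $4\eps_j\le\eps$. Then $j=\cO(\log\log(16/\eps))$, and the number of stages is
\[
 \cO\Big(\sum_{i<j}d_i\Big)=\cO\big(\sigma^{-1/\gamma}(j+2)^{1+2/\gamma}\log^{1/\gamma}(4/\eps)\big).
\]
This gives the claim, since $s>1/\gamma$.
\end{proof}

\subsection{Arbitrary phases at linear cost}\label{ss42}

Cutting a large phase into small pieces and applying Proposition~\ref{p:newton} to each would multiply the cost by a power of $\log(1/\eps)$. Instead we repeat crude pieces. By (\ref{normal}), the only error that accumulates under repetition is a phase, and it can be corrected afterwards.

\begin{proposition}\label{p:lincost}
There is a constant $C_*$ such that, for every even $f\in\cA_2$ and $0<\eps\le1/2$, some $C_*$-bounded scheme satisfies
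\[
 \max_{|x|\le1}\|K(x)-O(xf(x))\|\le\eps,\qquad 2m\le C_*\big(|f|_2+\log^s(1/\eps)\big).
\]
\end{proposition}

\begin{proof}
We first examine one piece. Let $1\le\Delta\le2$, and let $\psi$ be even with $|\psi-1|_\Delta\le1/4$. Let $h\ne0$ and $\delta>0$ be small, and let $K$ be a scheme with
\begin{equation}\label{piece}
 [K-O(hx\psi)]_\Delta\le|h|\delta .
\end{equation}
Then $\log K=hx\Sigma J$, where the entries of $\Sigma-\psi I$ have norm $\cO(\delta)$ in $\cA_\Delta$. Power series in this algebra define $\tilde\psi=\sqrt{\det\Sigma}$ and the Cholesky factor $Q$ of $\Sigma/\tilde\psi$. After normalizing, which changes the coefficients by factors $1+\cO(\delta)$, we have
\begin{equation}\label{conj}
 K=Q\,O(hx\tilde\psi)\,Q^{-1},\qquad|\tilde\psi-\psi|_\Delta\le C\delta,\qquad[Q^{\pm1}-I]_{1/2}\le C\delta .
\end{equation}
The last bound involves a division by $x$. It holds because the Chebyshev coefficients of $(T_k(x)-T_k(0))/x$ have total modulus at most $k$, and $k\e^{k^\gamma/2}\le C\e^{k^\gamma}$. We fix $\delta$ so small that $C\delta\le1/16$ and that Proposition~\ref{p:newton} applies to $Q^{\pm1}$ with $\Delta=1/2$, $\Delta'=0$.

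For $j\ge1$ put
\[
 \Delta_j=1+1/j,\qquad\sigma_j=\Delta_j-\Delta_{j+1},\qquad\Theta_j=2^{1-j}|f|_2,
\]
and let $c_0>0$ be a small constant. Starting from $f^{(1)}=f$, we construct even functions with $|f^{(j)}|_{\Delta_j}\le\Theta_j$. As long as $4\Theta_j\ge c_0$, set
\[
 \psi_+=1+\frac{f^{(j)}}{4\Theta_j},\qquad\psi_-=1,\qquad
 r_j=\Big\lceil\frac{4\Theta_j}{c_0\sigma_j^{24/\gamma}}\Big\rceil,\qquad h_\pm=\pm\frac{4\Theta_j}{r_j}.
\]
Thus $|h_\pm|$ lies between $c_0\sigma_j^{24/\gamma}/2$ and $c_0\sigma_j^{24/\gamma}$. If $c_0$ is small enough, Proposition~\ref{p:newton} provides $C$-bounded schemes $K_\pm$ that satisfy (\ref{piece}) for $(h_\pm,\psi_\pm)$ with $\Delta=\Delta_{j+1}$. Their number of stages is bounded by a polynomial in $j$. By (\ref{conj}),
\begin{equation}\label{level}
 O(xf^{(j)})=O(xf^{(j+1)})\,\big(Q_+^{-1}K_+^{r_j}Q_+\big)\big(Q_-^{-1}K_-^{r_j}Q_-\big),
\end{equation}
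where $f^{(j+1)}=4\Theta_j(\psi_+-\tilde\psi_+-\psi_-+\tilde\psi_-)$. Its norm in $\cA_{\Delta_{j+1}}$ is at most $\Theta_j/2$, as required.

The powers $K_\pm^{r_j}$ contain at most $Cj^C\Theta_j$ stages, and the sum over $j$ is $\cO(|f|_2)$. The process stops at an index $j_*=\cO(\log(2+|f|_2))$ with $4\Theta_{j_*}<c_0$. Proposition~\ref{p:newton} then applies directly to $O(xf^{(j_*)})$, with $\Delta=1$, $\Delta'=0$.

We replace this last rotation, and all the matrices $Q_\pm^{\pm1}$ in (\ref{level}), by schemes with uniform error $\eps/(Cj_*)$. Each bracket in (\ref{level}) is a rotation, and the powers of $K_\pm$ are uniformly bounded. Hence the total error is at most $\eps$, and the concatenation is $C$-bounded.

It remains to count the added stages. Using Proposition~\ref{p:newton} with an exponent $s'\in(1/\gamma,s)$, there are $\cO(j_*\log^{s'}(Cj_*/\eps))$ of them. By Young's inequality this is $\cO(j_*^{C}+\log^s(1/\eps))$, and $j_*^{C}=\cO(1+|f|_2)$.
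\end{proof}

\subsection{A stable kernel of nearly optimal length}

The kernel will be repeated an unbounded number of times, so it must be exactly stable. Its stability polynomial has to touch $\pm1$ at every resonance, without crossing.

\begin{proposition}\label{p:poly}
Let $\phi$ be an odd real polynomial with $\phi'>0$ on $[-1,1]$ and $\kappa(\phi)<1$. For all large $n$ there are an even real polynomial $p$ of degree at most $n$ and an odd real polynomial $\Pi$ such that:
\begin{itemize}
\item[(a)] $1-p^2=\Pi^2w$, where the polynomial $w$ is positive on $[-1,1]$;
\item[(b)] $p=\cos\Phi$ near $[-1,1]$, where $\Phi=n\phi+xg_n$, the function $g_n$ is even and real analytic, and $|g_n|_2\le C_0$ with $C_0$ independent of $n$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $b>1$ such that $\phi'>0$ and $\sqrt{b^2-x^2}\,\phi'<1$ on $[-b,b]$. Let $\mathcal E_\beta=\{b\cos z:|\mathrm{Im}\,z|\le\beta\}$. For suitable small $c,\beta>0$ we have $|\mathrm{Im}\,\phi|\le(1-2c)\beta$ on $\mathcal E_\beta$. Put $\delta=\e^{-c\beta n/2}$.

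If $F$ is entire and $|F|\le2\e^{n|\mathrm{Im}\,\phi|}$, its $k$th Chebyshev coefficient on $[-b,b]$ is $\cO(\e^{(1-2c)\beta n-\beta k})$. Its truncation at degree $n$ therefore has error $\cO(\delta^2)$ on $\mathcal E_{c\beta}$.

We use $Y=n\phi(x)$ as a conformal coordinate near $[-b,b]$. Fix $y_*\in(\phi(1),\phi(b))$, let $L=\lfloor ny_*/\pi\rfloor$, and let $\Omega$ be the region
\[
 |\mathrm{Re}\,Y|\le(L+\tfrac12)\pi,\qquad|\mathrm{Im}\,Y|\le nh .
\]
For a small fixed $h>0$ and large $n$, it lies in $\mathcal E_{c\beta}$ and contains a fixed complex neighborhood of $[-1,1]$.

Given real numbers $c_j=c_{-j}$ with $|c_j|\le\delta$, let $p$ be the truncation at degree $n$ of
\[
 \cos Y+\sum_{|j|\le L}c_j\,\frac{\sin(Y-j\pi)}{Y-j\pi}.
\]
This is an even real polynomial in $x$, and
\begin{equation}\label{close}
 |p-\cos Y|\le Cn\delta\,\e^{|\mathrm{Im}\,Y|}\quad\text{on }\Omega .
\end{equation}
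By Cauchy's estimates and Rouch\'e's theorem, $p$ has exactly one critical point $\xi_j$ with $|Y-j\pi|\le1$. It is real, depends continuously on the $c_i$, and has $Y=j\pi+\cO(n\delta)$. Hence
\[
 p(\xi_j)=(-1)^j+c_j+\cO(n^2\delta^2).
\]
For large $n$, the map $(c_j)\mapsto(c_j+(-1)^j-p(\xi_j))$ sends the cube of parameters into itself. At a fixed point, given by Brouwer's theorem, $p(\xi_j)=(-1)^j$ for all $j$. By symmetry $\xi_{-j}=-\xi_j$, so $p(0)=1$ and $\Pi=\prod_{|j|\le L}(x-\xi_j)$ is odd.

On $\partial\Omega$ we have $|\sin Y|\ge\e^{|\mathrm{Im}\,Y|}/4$. So (\ref{close}) gives $1-p^2=(1+o(1))\sin^2Y$ there. By Rouch\'e's theorem, the only zeros of $1-p^2$ in $\Omega$ are the $\xi_j$, and they are exactly double. Thus $1-p^2=S^2$ with $S$ holomorphic on $\Omega$. We fix its sign by $S=(1+o(1))\sin Y$ on $\partial\Omega$. This condition determines $S$, which is therefore odd and real on the real axis. Part (a) follows.

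Since $(p+iS)(p-iS)=1$, we can write $p\pm iS=\e^{\pm i\Phi}$ with $\Phi$ holomorphic, odd, and real on the real axis. On $\partial\Omega$ we have $p\pm iS=(1+o(1))\e^{\pm iY}$ wherever $\pm\mathrm{Im}\,Y\le0$. So $\e^{i(\Phi-Y)}=1+o(1)$ on all of $\partial\Omega$, and then on $\Omega$ by the maximum principle. As $\Phi(0)=0$, we get $\Phi-n\phi=o(1)$ on a fixed neighborhood of $[-1,1]$. This proves (b).
\end{proof}

The polynomial $p$ must now be realized by shears. The division algorithm of \cite{bcm08} may break down, and an arbitrary perturbation would destroy stability. We therefore perturb among matrices with the same trace, adapting the classical description of isospectral periodic Jacobi matrices \cite{vm}.

\begin{proposition}\label{p:factor}
Let $p$ be an even real polynomial of degree $n\ge2$ with $p(0)=1$. Let $\Pi$ be an odd real polynomial such that $\Pi^2$ divides $1-p^2$. Then there is a scheme $K$ with $n/2$ stages such that $\tr K=2p$ and $\Pi$ divides $K-pI$.
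\end{proposition}

\begin{proof}
Let $\mathcal I$ be the set of real polynomial matrices $K$, with even diagonal and odd off-diagonal entries, such that
\[
 \det K=1,\quad\tr K=2p,\quad\Pi\mid K-pI,\quad\deg K_{11},\ \deg K_{12},\ \deg K_{21}<n .
\]
We give it the topology of the coefficients. It is nonempty: take for $K_{11}$ the remainder of $p$ modulo $\Pi$, and put $K_{12}=\Pi$, $K_{22}=2p-K_{11}$, $K_{21}=(K_{11}K_{22}-1)/\Pi$.

Near $x=\infty$, every $K\in\mathcal I$ has even analytic eigenvalues $\Lambda\sim2p$ and $\Lambda^{-1}$. Corresponding eigenvectors are $(K_{12}/(\Lambda-K_{11}),1)^T$ and $(1,F_K)^T$, where
\[
 F_K=-\frac{K_{21}}{K_{22}-\Lambda^{-1}}=\cO(1/x),\qquad K_{11}+K_{12}F_K=\Lambda^{-1}.
\]

\emph{Step 1.} Let $\mathcal I_{12}$ and $\mathcal I_{21}$ be the open subsets of $\mathcal I$ where $K_{12}$, respectively $K_{21}$, has degree $n-1$. We show that they are dense. By transposition it is enough to treat $\mathcal I_{12}$.

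We have $K_{12}\ne0$, since otherwise $K_{11}K_{22}=1$. Suppose that $\deg K_{12}=n-1-2r$ with $r\ge1$. For large $z>0$, let $\xi$ be the odd polynomial of degree at most $2r-1$ that interpolates $F_K$ at $\pm z,\dots,\pm rz$. Let $\beta=\prod_{j=1}^r(1-x^2/(jz)^2)$. As $z\to\infty$ we have $\xi\to0$ and $\beta\to1$. Define
\[
 K^z=\begin{pmatrix}K_{11}+\xi K_{12}&\beta K_{12}\\[2pt]
 \beta^{-1}\big(K_{21}+\xi(K_{22}-K_{11})-\xi^2K_{12}\big)&K_{22}-\xi K_{12}\end{pmatrix}.
\]
It has trace $2p$ and determinant one. At the zeros of $\beta$ the vector $(1,\xi)^T$ is an eigenvector of $K$, so the bracket vanishes there. The bracket is also divisible by $\Pi$, which is coprime to $\beta$ for large $z$. Thus $K^z_{21}$ is a polynomial divisible by $\Pi$. Now $\deg K^z_{11}\le n-2$ and $\deg K^z_{12}=n-1$, and the determinant gives $\deg K_{21}^z\le n-1$. Hence $K^z\in\mathcal I_{12}$ and $K^z\to K$.

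\emph{Step 2.} For $K\in\mathcal I_{21}$, let $a$ be the leading coefficient of $K_{22}$ divided by that of $K_{21}$. Put
\[
 V_K=JA(a),\qquad\mathcal S(K)=V_KKV_K^{-1}.
\]
The first row of $\mathcal S(K)$ is $(K_{22}-axK_{21},\,-K_{21})$, and its last diagonal entry is $K_{11}+axK_{21}$. Using the determinant for the remaining entry, we see that $\mathcal S(K)\in\mathcal I_{12}$. The number $a$ associated with $\mathcal S(K)^T$ is the opposite of that of $K$, and substitution gives $\mathcal S(\mathcal S(K)^T)^T=K$. So $\mathcal S$ is a homeomorphism from $\mathcal I_{21}$ onto $\mathcal I_{12}$. By Step 1 and induction, $\mathcal S^n$ is defined on a dense open subset of $\mathcal I$.

\emph{Step 3.} Take $K$ in that subset, and let $X=V_{\mathcal S^{n-1}(K)}\cdots V_{\mathcal S(K)}V_K$. The vector $V_K(1,F_K)^T$ is an eigenvector of $\mathcal S(K)$ for $\Lambda^{-1}$, with first component $F_K$. It therefore equals $F_K\,(1,F_{\mathcal S(K)})^T$. Iterating, we find $X(1,F_K)^T=\cO(x^{-n})$. Also $X=\cO(x^n)$.

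It follows that $XK^{-1}$ maps both eigenvectors of $K$ to vectors that are bounded at infinity. These eigenvectors tend to the coordinate vectors, so the polynomial matrix $XK^{-1}$ is constant. Its value at $x=0$ is $J^n$. Since $JA(b)JA(a)=J^2B(b)A(a)$, the matrix $K=J^{-n}X$ has the form (\ref{scheme}) with $n/2$ stages.
\end{proof}

\subsection{The complete method}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
The norm of $\cA_2$ controls the first derivative. Take a fine finite net in $\mathcal F$, truncate its elements and add small positive constants. This yields finitely many even polynomials $f_0$, with $\phi_0=xf_0$ and $\phi_0'>0$ on $[-1,1]$, such that every $f\in\mathcal F$ has one with
\[
 C_*|f-f_0|_2\le\eta/4,\qquad\kappa(\phi_0)\le\kappa(\phi)+\eta/4 .
\]
The constants below may depend on $f_0$.

Let $\kappa_0=\kappa(\phi_0)+\eta/4$. Apply Proposition~\ref{p:poly} to $\phi_0/\kappa_0$, with $n$ fixed and so large that $C_*C_0\kappa_0/n\le\eta/4$. Proposition~\ref{p:factor} gives a scheme with at most $n$ shears of the form
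\[
 K_0=pI+\Pi\,\Sigma J,\qquad\Sigma=\Sigma^T,\qquad\det\Sigma=w .
\]
On $[-1,1]$ the matrix $\Sigma$ is definite, and by analyticity $\sin\Phi=\pm\Pi\sqrt w$ with a fixed sign. So $K_0=\cos\Phi\,I+\sin\Phi\,\hat\Sigma J$, where $\hat\Sigma=\pm\Sigma/\sqrt w$ is definite with determinant one. Changing the signs of all the coefficients replaces $\hat\Sigma(x)$ by $-\hat\Sigma(-x)$, so we may assume that $\hat\Sigma$ is positive definite. After normalizing, (\ref{normal}) gives
\[
 K_0=Q\,O(\Phi)\,Q^{-1},\qquad Q(0)=I,
\]
with $Q$ analytic near $[-1,1]$. In particular the powers of $K_0$ are uniformly bounded.

The matrix $Q$ is triangular with positive diagonal. It is the product of two exponentials of traceless elements of $\cM_2$, one diagonal and one nilpotent. Each exponential is a fixed power of a matrix to which Proposition~\ref{p:newton} applies. So $Q$ and $Q^{-1}$ can be approximated within $\eps/C$ by $C$-bounded schemes with $\cO(\log^s(1/\eps))$ stages.

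Let $r=\lfloor\kappa_0\theta/n\rfloor$. Then
\begin{equation}\label{final}
 O(\theta\phi)=O(xg)\;Q^{-1}K_0^{\,r}\,Q,\qquad
 g=\theta(f-f_0)+\Big(\theta-\frac{rn}{\kappa_0}\Big)f_0-rg_n ,
\end{equation}
and $C_*|g|_2\le\eta\theta/2+C$. We replace $Q^{\pm1}$ in (\ref{final}) by the schemes just described, and $O(xg)$ by the scheme of Proposition~\ref{p:lincost} with error $\eps/4$. The result is $C$-bounded and has error at most $\eps$. Its number of shears is at most
\[
 \kappa_0\theta+\eta\theta/2+C\log^s(1/\eps)\le(\kappa(\phi)+\eta)\,\theta+C\log^s(1/\eps),
\]
as claimed.
\end{proof}

\section{Time stepping and comparisons}\label{sec5}

\subsection{Methods with a quadratic stability interval}

A method from Theorem~\ref{th:main} covers the whole interval $[0,t]$. Applying it $n$ times replaces $\eps$ by $(1+\eps)^n-1$ in the estimates, and we do not claim that its powers are bounded. When frequent output or stability for all times is needed, the following variant can be used. Here $u_n$ denotes the result of applying $K(G)^n$ to $u_0$ and then multiplying by $\e^{-in\varphi}$.

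\begin{theorem}\label{th:step}
Let $s>1$. There are $c,C>0$, depending only on $s$, with the following property. For all $0<\omega\le\rho$ and $0<\eps\le1/2$ there is a method for the step $\tau=c/\omega$, of cost at most $C\sqrt{\rho/\omega}\,\log^s(1/\eps)$, that has property (c) of Theorem~\ref{th:main} and satisfies
\[
 \|u_n-\e^{-in\tau H}u_0\|\le(n+1)\,\eps\|u_0\|+2\|P_\omega u_0\|,\qquad
 \big|\|u_n\|_k-\|u_0\|_k\big|\le\eps\|u_0\|_k
\]
for all $n\ge1$, $k\ge0$, $u_0$, and every real symmetric $H$ with spectrum in $[0,\rho]$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{th:main} with $t=\tau$ and $\zeta=1/4$, and add $1-\chi(z)$ to the integrand in (\ref{phi}). The phase $\theta\phi$ still equals $\tau E-\varphi$ for $E\le\omega$. The functions $f=\phi/x$ are bounded in $\cA_1$, and now they are also bounded below by a positive constant. By (\ref{Mbounds}), $c/2\le\theta\le2\pi^2c$.

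For $c$ small, Proposition~\ref{p:newton} gives a $C$-bounded scheme with $\cO(\log^s(1/\delta))$ stages and $[K-O(\theta\phi)]_0\le\delta$. Then $\log K=x\Sigma J$ with $\Sigma=\theta fI+\cO(\delta)$ uniformly on $[-1,1]$. For small $\delta$ this matrix is positive definite. By (\ref{normal}), $K^n=Q\,O(n\Phi)\,Q^{-1}$ with $Q=I+\cO(\delta)$ and $\Phi=\theta\phi+\cO(\delta)$. Taking $\delta=\eps/C$ gives both estimates.
\end{proof}

These methods are conjugate to unitary ones on the whole spectrum, like those of \cite{bcm11}. If $\nu$ is the cost of one step, then
\[
 \tau\rho\ge c'\,\nu^2/\log^{2s}(1/\eps).
\]
At fixed accuracy the stability interval is therefore quadratic in the number of products.

\subsection{The cost for regular initial data}

Fix $k>0$ and $t\ge1$, and ask for an error of at most $\eps(\|u_0\|+\|u_0\|_k)$. Take $\omega=(2/\eps)^{1/k}$ and assume that $\rho\ge\omega$. By (\ref{tail}), Theorem~\ref{th:main} meets this tolerance at a cost
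\begin{equation}\label{sobolev}
 \cO\big(t\sqrt\rho\;\eps^{-1/(2k)}\big).
\end{equation}
Conversely, for $\eps\le1/4$ the tolerance forces an error of at most $1/2$ at all energies up to $(4\eps)^{-1/k}$. By Theorem~\ref{th:lower}, the order (\ref{sobolev}) is then optimal, for small $\eps$, among uniformly bounded polynomial propagators.

Suppose that $\rho$ is proportional to $N^2$ and that $\|u_0\|$ and $\|u_0\|_k$ are bounded independently of $N$. For a fixed tolerance the cost is $\cO(tN)$. For $k>1$ and $\eps$ proportional to $N^{-2}$, as is natural with second order finite differences, it is $\cO(tN^{1+1/k})$. If instead $\eps$ is proportional to $\rho^{-k}$, the size of the spectral discretization error considered in \cite{bcm11}, then $\omega$ is comparable to $\rho$. In that case only a constant factor can be gained.

To compare leading terms, let $\omega=10^{-4}\rho$ and take complex data. The Chebyshev method uses about $t\rho$ real products, and a shifted splitting method with scaled step $1.4$ uses about $0.71\,t\rho$. The optimal leading term is $tv\approx0.01\,t\rho$.

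\section{Concluding remarks}\label{sec6}

The cost of a symplectic splitting method need not be proportional to the spectral radius. When only the energies up to $\omega$ matter and $t\omega$ is large compared with $\log^s(1/\eps)$, the optimal number of real products for a uniformly bounded polynomial propagator is asymptotically $tv$. Products of shears come arbitrarily close to this number while their coefficients and stages remain bounded.

The construction separates efficiency from accuracy. Efficiency comes from a stable kernel of fixed length, which is the only matrix that has to be factorized. Accuracy comes from corrections that are small perturbations of the leapfrog scheme, with coefficients read off from Chebyshev expansions.

Our results are existence theorems, and we have not computed the methods. The constant $C(\eta,s)$ has not been estimated and may be large when $\eta$ is small. It would be useful to know whether it can be kept bounded as $\eta\to0$ in part (c) of Theorem~\ref{th:main}. We also leave open whether $s=1$ is possible, and whether the sharp cost and bounded coefficients of Theorem~\ref{th:main} can be combined with the exact stability of Theorem~\ref{th:step}.

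\end{document}
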